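# The input power needed for least squares identification of irregular linear dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinary least squares (OLS) can fail to identify a linear system that is irregular, meaning that some explosive eigenvalue has two independent eigenvectors. We determine how far the choice of a control input can remove this restriction. For every controllable system with i.i.d. isotropic subgaussian noise there is a sharp threshold on the average input power. It is the power needed to stabilize the explosive part modulo one cyclic subspace. Below it, the OLS error stays bounded away from zero under every causal input. Above it, a linear feedback tuned to the system gives error $O(\log T/\sqrt T)$. For an irregular system, no open-loop input of finite power suffices.

For Gaussian noise and semisimple explosive eigenvalues, we also find the threshold for inputs chosen without knowing the system. One policy comes within any prescribed $\epsilon$ of it on all such controllable systems. No policy succeeds below it, except on a null subset of each family with fixed multiplicities. For $A=\mathrm{diag}(2,2,3)$ and $B=I$, the two thresholds are $3$ and $14$.

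## 1 Introduction

We study the estimation of $(A,B)$ from one trajectory of
$$X_{t+1}=AX_t+BU_t+\eta_{t+1},\tag{1}$$
where the state $X_t\in\mathbb R^d$ is observed, the input $U_t\in\mathbb R^m$ is chosen by the experimenter, and $\eta_t$ is noise. The usual procedure is to apply a persistently exciting input, such as white noise, and run OLS.

Sarkar and Rakhlin [SR19], building on [LW83, FTM18], analyze OLS for any mixture of stable, marginally stable and explosive eigenvalues. They also sketch an extension to Gaussian white inputs. Their one structural assumption is that $A$ is *regular*: each eigenvalue outside the unit circle has geometric multiplicity one. For $A=1.1\,I_2$ and no input, they show that OLS is inconsistent. Such matrices arise whenever a plant contains two identical uncoupled unstable units. Since the input is ours to choose, we ask whether a better input removes the assumption, and at what cost.

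The failure without inputs is well understood. Nielsen [Nie08] proved it. Phillips and Magdalinos [PM13] traced it to a component of the state that is a moving average of future noise, and gave a consistent instrumental variable estimator. We use their forward representation.

General results on adaptive regressors do not settle the question with inputs. The condition $\log\lambda_{\max}=o(\lambda_{\min})$ of Lai and Wei [LW82] on the sample covariance fails when both sides are of order $T$. Bayesian embedding [Ste77, Kum90] gives convergence outside a null set of parameters. That set can be nonempty [NR94], and the irregular matrices are themselves a null set.

Input design under a power constraint has been studied for stable systems [WJ20, IP26] and for finite model classes [CJI25]. There the input affects the speed of identification. Experiments designed with and without knowledge of the plant are compared in [PD26], in a bounded-error model. The least power needed for stabilization is classical; see [BMF07]. To our knowledge, no power threshold for the consistency of OLS was known.

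## 2 Contributions

- For every controllable $(A,B)$ we identify a threshold $P_o$, which vanishes exactly when $A$ is regular. Below $P_o$ we prove a finite time lower bound on the OLS error. It covers nonlinear and randomized inputs designed with knowledge of the system and the horizon. Above $P_o$, a linear feedback attains the rate $T^{-1/2}$ of [SR19] up to a logarithm, almost surely.
- We show that feedback is necessary. For irregular $A$, every open-loop input of finite power fails.
- For Gaussian noise and semisimple explosive eigenvalues, we find the threshold $P_u\ge P_o$ for policies that do not know the system. It is the value of a two-sided interpolation problem, and it can equal the cost of stabilizing the whole system.
- We compute both thresholds in closed form for normal $A$ and $B=I$.

## 3 Notation and Definitions

A prime denotes transposition. The initial state $X_0$ is deterministic. Constants $c,C>0$ may depend on $A,B,X_0$ and the noise law.

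**Assumption 1.** The $\eta_t$, $t\ge1$, are i.i.d., centered and subgaussian, with covariance $I$. We set $\eta_t=0$ for $t\le0$.

A *policy* is a sequence of measurable maps $U_t=\pi_t(X_0,\dots,X_t,\omega)$, with $\omega$ independent of the noise. It is *open loop* if $U_t$ depends only on $\omega$. It is *dithered* if $U_t=U_t^0+\sigma\xi_t$, where $\sigma>0$, $\omega=(\xi_t)$ is i.i.d. standard Gaussian, and $U^0_t$ depends only on $X_0,\dots,X_t,\xi_0,\dots,\xi_{t-1}$. The power of a policy is
$$\mathcal P_T=\frac1T\sum_{t<T}\|U_t\|^2,\qquad \mathcal P=\limsup_T\mathcal P_T .$$

Put $\Theta=[A\ B]$ and $\phi_t=(X_t',U_t')'$. Let $\hat\Theta_T$ be any minimizer of $\sum_{t<T}\|X_{t+1}-\tilde\Theta\phi_t\|^2$ over $\tilde\Theta$. Write
$$\Delta=[\Delta_A\ \Delta_B]=\hat\Theta_T-\Theta,\qquad D_t=\Delta\phi_t .$$
For a sequence $y$, let $\|y\|_T^2=\sum_{t<T}\|y_t\|^2$.

An eigenvalue $\lambda$ is *explosive* if $|\lambda|>1$. Let $E$ be the real spectral subspace of the explosive eigenvalues and $\Pi$ its spectral projection. The matrix $\Psi=(A|_E)^{-1}\Pi$ is stable. A *cyclic subspace* is one of the form $V(z)=\mathrm{span}\{A^jz:j\ge0\}$ with $z\in E$. It contains only finitely many $A$-invariant subspaces. The matrix $A$ is regular exactly when $E$ is cyclic.

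Let $\mathcal K$ be the Hilbert space of sequences $K=(K_j)_{j\ge0}$ of real $m\times d$ matrices, with $\|K\|^2=\sum_j\|K_j\|_F^2$. Put
$$K(w)=\sum_jK_jw^j,\qquad R(K)=\Pi+\sum_j\Psi^{j+1}BK_j .$$
The input $U_t=\sum_jK_j\eta_{t-j}$ has power $\|K\|^2$. Under it, the growing part of the response to an impulse $\eta$ is $A^tR(K)\eta$.

**Definition 1.** $K$ *confines to* $V$ if $\operatorname{range}R(K)\subset V$. The *oracle threshold* is
$$P_o=\inf\{\|K\|^2:\ V\text{ cyclic},\ K\text{ confines to }V\}.$$

Let $L$ have full row rank and kernel $V\oplus\ker\Pi$. For controllable $(A,B)$, the least-norm solution of $LR(K)=0$ gives
$$P_o=\inf_V\operatorname{tr}\big(L'(L\Gamma L')^{-1}L\big),\qquad \Gamma=\sum_{j\ge1}\Psi^jBB'\Psi^{j\prime}.\tag{2}$$
If $A$ is regular, $V=E$ gives $P_o=0$. Otherwise each cyclic $V$ admits a unit vector $y\in E\cap V^\perp$, and $y'R(K)y=0$ forces $1\le C\|K\|$. So $P_o>0$ for irregular $A$.

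Let $\mathcal D$ be the set of controllable pairs whose explosive eigenvalues are semisimple. Let $\Pi_\lambda$ be the complex spectral projection of $\lambda$. For such a pair, $V(z)$ is spanned over $\mathbb C$ by the eigenvectors $v_\lambda=\Pi_\lambda z$, for $\lambda$ in $\Lambda=\{\lambda:\Pi_\lambda z\neq0\}$.

**Definition 2.** $K$ is *blind to* $V$ if, for all $\lambda\in\Lambda$,
$$K(1/\lambda)(I-\Pi_\lambda)=0\quad\text{and}\quad K(1/\lambda)v_\lambda=0 .$$
The *universal threshold* is
$$P_u=\inf\{\|K\|^2:\ V\text{ cyclic},\ K\text{ confines to and is blind to }V\}.$$
It is finite, since $V=\{0\}$ is allowed.

**Definition 3.** Fix the multiplicities of some real explosive eigenvalues and of some conjugate pairs. Fix also a possibly empty block $A_0$ of spectral radius at most one. Let $A_{\boldsymbol\lambda}$ be block diagonal, with the block $A_0$, a block $\lambda I$ for each real eigenvalue, and a block $\alpha I+\beta J$ for each pair $\alpha\pm i\beta$. Here $J$ is the standard matrix with $J^2=-I$, $\beta>0$, and the explosive eigenvalues $\boldsymbol\lambda$ are distinct. The matrices $GA_{\boldsymbol\lambda}G^{-1}$ form a *family*. Within a family, "almost every" refers to Lebesgue measure on $(G,\boldsymbol\lambda)$.

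We use two standard tools. One is the martingale strong law: a martingale transform is almost surely $o(T)$ on the event that its predictable variation is $O(T)$. The other is the following.

**Proposition 3.1** ([AYPS11, Theorem 1]). *Let $\psi_t$ be adapted, and let $\varepsilon_{t+1}$ be a scalar, conditionally $\varsigma$-subgaussian martingale difference. Fix $H_0\succ0$ and put $H_T=H_0+\sum_{t<T}\psi_t\psi_t'$. With probability at least $1-\delta$, for all $T$,*
$$\Big\|H_T^{-1/2}\sum_{t<T}\psi_t\varepsilon_{t+1}\Big\|^2\le\varsigma^2\log\frac{\det H_T}{\delta^2\det H_0}.$$

## 4 Main Results

We first allow the policy to depend on the system.

**Theorem 1.** *Let $(A,B)$ be controllable and let Assumption 1 hold. Let $T\ge3$, $\delta\in(0,1)$ and $\ell=\log(T/\delta)$.*

- *(i) For every policy, with probability at least $1-\delta$, whenever $\mathcal P_T\le P_o$,*
$$\|\hat\Theta_T-\Theta\|\ge c\big(\sqrt{P_o}-\sqrt{\mathcal P_T}\big)^2-\frac{C\ell^2}{\sqrt T}.$$
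- *(ii) Let $A$ be irregular and $P<\infty$. For every open-loop policy, with probability at least $1-\delta$, whenever $\mathcal P_T\le P$,*
$$\|\hat\Theta_T-\Theta\|\ge c_P-\frac{C_P\ell^2}{\sqrt T}.$$
- *(iii) For every $\epsilon>0$ there is a dithered linear time-invariant feedback under which, almost surely,*
$$\mathcal P\le P_o+\epsilon\quad\text{and}\quad\|\hat\Theta_T-\Theta\|=O(\log T/\sqrt T).$$

*The constants in (i) and (ii) are positive and do not depend on the policy.*

**Remark 1.** The failure is not caused by poor excitation. Both lower bounds hold for $\|\Delta_A\|$ alone whenever $\|\Delta\|\le T$. Under any dithered policy of finite power, the least eigenvalue of the sample covariance grows at least linearly and $\|\Delta\|=O(1)$ (Proposition B.1).

*Proof.* For (i) and (ii) we may assume $T\ge C\ell^4$ and $\|\Delta\|\le T$, since otherwise the bounds are trivial after adjusting constants. We summarize an arbitrary policy by its empirical response to the noise:
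$$\hat K_j=\frac1T\sum_{t<T}U_t\eta_{t-j}'\quad(j<n),\qquad \hat K_j=0\quad(j\ge n).\tag{3}$$
Here $n=\lceil C_0\ell\rceil$, with $C_0$ large and depending only on $A$. Let $V=V(\Pi X_T)$ and let $Q$ be the orthogonal projection onto $V^\perp$. Put $b=\|Q\Psi R(\hat K)\|$. Proposition A.1 gives
$$\|\hat K\|\le\sqrt{\mathcal P_T}+\frac{C\ell^2}{\sqrt T},\qquad \|\Delta_A\|\ge cb^2-\frac{C\ell}{\sqrt T}.\tag{4}$$

(i) The range of $Q\Psi R(\hat K)$ lies in $E$. By controllability, $K\mapsto\sum_j\Psi^{j+2}BK_j$ maps onto the matrices with range in $E$. So there is $K$ with $\|K-\hat K\|\le Cb$ and $\Psi R(K)=(I-Q)\Psi R(\hat K)$. Since $R(K)=A\Psi R(K)$, this $K$ confines to $V$. Hence $\sqrt{P_o}\le\|\hat K\|+Cb$, and (4) gives the claim.

(ii) Condition on $\omega$. Subgaussian tails give $\max_j\|\hat K_j\|\le C\sqrt{P\ell/T}$ with probability $1-\delta$. For a unit vector $y\in E\cap V^\perp$ we have $Q\Psi Ay=y$. Therefore $b\ge1/\|A\|-C\sqrt{P\ell/T}$. Apply (4) and halve $\delta$.

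(iii) Section C constructs a dithered linear feedback of power at most $P_o+\epsilon$ that keeps $\Pi X_t$ within $O(\log t)$ of a fixed cyclic subspace. Proposition B.1 gives the rate. ∎

The feedback in (iii) uses $(A,B)$. We now ask one policy to serve many systems.

**Theorem 2.** *Let the noise be i.i.d. $\mathcal N(0,I)$.*

- *(i) Fix a family, a matrix $B$ and a policy. For almost every $A$ in the family with $(A,B)\in\mathcal D$, almost surely,*
$$\mathcal P<P_u(A,B)\implies\liminf_T\|\hat\Theta_T-\Theta\|>0 .$$
- *(ii) For every $\epsilon>0$ there is a policy, depending only on $d,m,\epsilon$, such that for every $(A,B)\in\mathcal D$, almost surely,*
$$\mathcal P\le P_u(A,B)+\epsilon\quad\text{and}\quad\hat\Theta_T\to\Theta .$$

By Theorem 1(iii), the exceptional set in (i) cannot be dropped when $P_o<P_u$.

*Proof.* (i) On $\{\mathcal P<\infty\}$ we have $\|U_t\|+\|\eta_t\|=O(\sqrt t)$ almost surely. Hence
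$$\Pi X_t=A^tZ+O(\sqrt t),\qquad Z=\Pi X_0+\sum_{s\ge0}\Psi^{s+1}(BU_s+\eta_{s+1}).\tag{5}$$
Take $\delta=T^{-2}$ in (3). By (5) and the almost sure form of Proposition A.1, the bounds (4) hold for all large $T$ with $V=V(Z)$ and random constants.

Suppose $\hat\Theta_T\to\Theta$ along a subsequence. Pass to a further subsequence on which $\hat K$ converges weakly to some $K$. By (4), $\|K\|^2\le\mathcal P$ and $K$ confines to $V(Z)$. By Proposition D.1, for almost every $A$, $K$ is also blind to $V(Z)$. Thus $\mathcal P\ge P_u$.

(ii) We switch among countably many controllers, in the manner of Mårtensson [Mår85]. Apply Proposition E.1 with $\epsilon/2$, and use the Lindelöf property within each type. This covers $\mathcal D$ by countably many compact sets $\mathcal C_i$ with centers $\Theta_i$. Each has a controller with memory $h_i$ and a budget $b_i=P_u(\Theta_i)+\epsilon/2$. On $\mathcal C_i$ we have $b_i\le P_u+\epsilon$.

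The policy runs in rounds labeled by pairs $(i,N)$ of positive integers. Every pair is scheduled infinitely often. A round has three phases.

1. *Reset.* Go through the rational gain matrices $F$, listing each infinitely often. For each, apply $U_t=FX_t$ for $\lceil\|X\|\rceil+1$ steps, where $X$ is the state when that gain is started. Stop when such a stage ends in the unit ball.
2. *Warm-up.* Apply $h_i+1$ independent standard Gaussian inputs.
3. *Trial.* Run controller $i$. Count time from the start of the trial and use only its data. Let $\mathrm{RSS}_T$ be the OLS residual sum of squares. End the round at the first $T\ge N$ at which one of these tests fails:
$$\mathcal P_T\le b_i,\qquad \mathrm{RSS}_T\ge dT-T^{2/3},$$
$$\sum_{t<T}\phi_t\phi_t'\succeq\frac TNI,\qquad \operatorname{dist}(\hat\Theta_T,\mathcal C_i)\le T^{-1/4}.$$

Each reset ends almost surely. Indeed, for a fixed stabilizing $F$, the stage ends at a Gaussian state with uniformly bounded mean and with covariance between $I$ and a fixed matrix. After the warm-up, the controller's memory is Gaussian with bounded mean and a nonsingular covariance that depends only on $\Theta$ and $i$. Its conditional density given the past is thus bounded below by a fixed positive function.

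Choose $i$ with $\Theta\in\mathcal C_i$. The normal equations give
$$\mathrm{RSS}_T=\sum_{t<T}\|\eta_{t+1}\|^2-\|D\|_T^2=dT-\|D\|_T^2+O(\sqrt T\log T).\tag{6}$$
By Propositions E.1 and B.1, with positive probability there is an $N$ for which all four tests hold for all $T\ge N$. Hence, for some fixed $N$, each round labeled $(i,N)$ lasts forever with conditional probability bounded away from zero. So almost surely some round lasts forever.

Let $(i,N)$ now be the label of that round. By (6) and the second test, $\|D\|_T^2=O(T^{2/3})$. The third test then shows that the trial's estimate converges to $\Theta$. The fourth gives $\Theta\in\mathcal C_i$, and the first gives $\mathcal P\le b_i\le P_u(\Theta)+\epsilon$.

Adding the finitely many earlier samples can only increase the residual sum of squares and the sample covariance. So the same argument shows that OLS on the whole trajectory converges. ∎

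## 5 The Cost of Not Knowing the System

**Proposition 5.1.** *Let $A$ be normal and $B=I$. Let $m_\lambda$ be the multiplicity of $\lambda$. Then*
$$P_o=\sum_{|\lambda|>1}(m_\lambda-1)(|\lambda|^2-1),$$
$$P_u=\min_\Lambda\sum_{|\lambda|>1}(m_\lambda-\mathbf 1_{\lambda\in\Lambda})(|\lambda|^2-1)\prod_{\mu\in\Lambda\setminus\{\lambda\}}\left|\frac{\lambda\bar\mu-1}{\lambda-\mu}\right|^2,$$
*where $\Lambda$ ranges over the sets of explosive eigenvalues closed under conjugation.*

*Proof.* Fix $V$. The constraints are invariant under conjugation, so allowing complex $K$ does not change the minimum. In an orthonormal eigenbasis containing the normalized $v_\lambda$, they act on each entry of $K$ separately.

The only inhomogeneous constraints are on the diagonal entries $k(w)$ of explosive basis vectors outside $V$. For such a vector with eigenvalue $\lambda$, confinement reads $k(1/\lambda)=-\lambda$. The least squared Hardy norm of a function with $k(w)=a$ is $(1-|w|^2)|a|^2$, which here is $|\lambda|^2-1$.

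Blindness adds $k(1/\mu)=0$ for $\mu\in\Lambda\setminus\{\lambda\}$. Dividing by the corresponding Blaschke factors preserves the norm. At $1/\lambda$, these factors have modulus $|\lambda-\mu|/|\lambda\bar\mu-1|$. ∎

| $A$ (with $B=I$) | $P_o$ | $P_u$ | Full stabilization ($V=\{0\}$) |
|---|---|---|---|
| $1.1\,I_2$, the example of [SR19] | $0.21$ | $0.21$ | $0.42$ |
| $\mathrm{diag}(2,2,10)$ | $3$ | $1083/64\approx16.9$ | $105$ |
| $\mathrm{diag}(2,2,3)$ | $3$ | $14$ | $14$ |

In the last row, an experimenter who knows the system stabilizes one mode. One who does not can do no better than to stabilize all three.

Within a family, $P_o$ is upper semicontinuous by (2), and $P_u$ is lower semicontinuous (Section E). The gaps in the table therefore persist on open subsets of the family, and the null set in Theorem 2(i) cannot hide them.

## 6 Discussion

For controllable systems, the choice of input can replace the regularity assumption of [SR19], but at finite power only through feedback that pays for a partial stabilization. If the system is unknown, the modes left to explode also hide part of the noise from the controller. This accounts for the Blaschke factors in Proposition 5.1.

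Our lower bounds concern OLS, which is the maximum likelihood estimator under Gaussian noise. They do not apply to other estimators, such as that of [PM13]. The policy of Theorem 2(ii) is asymptotic, and we give no bound on its transient. We have not treated power exactly at a threshold, or the universal threshold when an explosive eigenvalue has a nontrivial Jordan block.

## A The OLS Error under an Arbitrary Policy

Solving (1) backward from time $T$ gives, for $t<T$,
$$\Pi X_t=\Psi^{T-t}X_T-W_t,\qquad W_t=\sum_{s=t}^{T-1}\Psi^{s-t+1}(BU_s+\eta_{s+1}).\tag{7}$$
Put $\Xi=\sum_{t<T}W_t\eta_{t+1}'$.

**Proposition A.1.** *Fix $P,\kappa<\infty$, on which the constants may depend, and let $T\ge C\ell^4$. With probability at least $1-\delta$, the following hold whenever $\mathcal P_T\le P$.*

*(a) $\|\hat K\|\le\sqrt{\mathcal P_T}+C\ell^2/\sqrt T$.*

*(b) If $\|\Delta\|\le T$, then*
$$\|D\|_T^2\le-\operatorname{tr}(\Delta_A\Xi)+C\ell\big(\|D\|_T+\sqrt T\|\Delta_A\|+1\big).$$

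*(c) Let $V\subset E$ be any invariant subspace with $\|Q\Pi X_T\|\le\kappa\sqrt T$, where $Q$ is the orthogonal projection onto $V^\perp$. Then $Y_t=Q\Pi X_t$ satisfies*
$$\|Y\|_T\le C\sqrt T,\qquad\sum_{t<T}Y_t\eta_{t+1}'=-Q\Xi+O(\ell\sqrt T).$$
*If also $\|\Delta\|\le T$, then $\|\Delta_A\|\ge c\|Q\Psi R(\hat K)\|^2-C\ell/\sqrt T$.*

Take $\delta=T^{-2}$ and integer $P,\kappa$. By Borel–Cantelli, the conclusions hold for all large $T$, almost surely on $\{\mathcal P<\infty\}$. By (5), part (c) then applies to $V=V(Z)$.

*Proof.* **The good event.** Subgaussian tails and Bernstein's inequality give, with probability $1-\delta/2$,
$$\max_{t\le T}\|\eta_t\|^2\le C\ell,\qquad \Big\|\sum_{t=1}^T\eta_{t-i}\eta_{t-j}'-T\mathbf 1_{i=j}I\Big\|\le C\ell\sqrt T\quad(0\le i,j\le n).\tag{8}$$
For $i\ne j$, split the sum into two sums of independent terms.

Let $\psi_t$ stack $(I-\Pi)X_t$ and $U_t$. It is adapted, and $\|\psi_t\|\le CT^d$ when (8) holds and $\mathcal P_T\le P$. Apply Proposition 3.1 with $H_0=T^{-2}I$ to each noise coordinate. Outside a further event of probability $\delta/2$, Cauchy–Schwarz gives, for all matrices $M$ at once,
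$$\Big|\sum_{t<T-n}\eta_{t+1}'M\psi_t\Big|\le C\sqrt\ell\,\big(\|M\psi\|_{T-n}+\|M\|/T\big).\tag{9}$$
The last $n$ noise vectors have total squared norm at most $C\ell^2$. So (9) implies $\sum_{t<T}U_t\eta_{t+1}'=O(\ell\sqrt T)$. Young's inequality gives $\|W\|_T\le C\sqrt T$.

Expand $\Xi$ by lags:
$$\Xi=\sum_{k\ge0}\Psi^{k+1}\sum_{s=k}^{T-1}(BU_s+\eta_{s+1})\eta_{s-k+1}'.$$
Up to $O(\ell\sqrt T)$, the inner sum is $TI$ for $k=0$ and $TB\hat K_{k-1}$ for $1\le k\le n$. The terms $k>n$ contribute $O(1)$. Hence
$$\Xi=T\,\Psi R(\hat K)+O(\ell\sqrt T).\tag{10}$$

**(a)** By (8), the Gram matrix of the stacked vectors $(\eta_t,\dots,\eta_{t-n+1})$, $t<T$, has norm at most $T+Cn\ell\sqrt T$. So $\|\hat K\|^2\le\mathcal P_T(1+C\ell^2/\sqrt T)$.

**(b)** The normal equations are $\sum_{t<T}(\eta_{t+1}-D_t)\phi_t'=0$. They give $\|D\|_T^2=\sum_{t<T}\eta_{t+1}'D_t$, and so $\|D\|_T\le C\sqrt T$. With $a_k=\Delta_A\Psi^kX_T$, equation (7) reads
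$$D_t+\Delta_AW_t=a_{T-t}+\Delta\psi_t.\tag{11}$$
Thus $\|a_k\|\le CT^{d+1}$ for $1\le k\le d$. By Cayley–Hamilton for $\Psi$, the sequence $(a_k)$ obeys a fixed stable recursion of order $d$. For large $C_0$ this gives $\sum_{k>n}\|a_k\|^2\le C/T$. Consequently
$$\|\Delta\psi\|_{T-n}\le\|D\|_T+C\sqrt T\|\Delta_A\|+C.$$

Multiply (11) by $\eta_{t+1}'$ and sum over $t<T$. The total is $\|D\|_T^2+\operatorname{tr}(\Delta_A\Xi)$. For $t<T-n$ use the right side of (11), bounding its first term by Cauchy–Schwarz and its second by (9). For the last $n$ terms use the left side and Cauchy–Schwarz. This proves (b).

**(c)** Invariance of $V$ gives $Q\Psi^k=Q\Psi^kQ$. By (7), $Y_t=Q\Psi^{T-t}Q\Pi X_T-QW_t$, which proves the first two claims.

Since $Y_t$ is linear in $\phi_t$, the normal equations give $\sum Y_t\eta_{t+1}'=\sum Y_tD_t'$. Let $b=\|Q\Psi R(\hat K)\|$, which is at most $C$. By (10) and Cauchy–Schwarz,
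$$Tb\le C\sqrt T\,\|D\|_T+C\ell\sqrt T.$$
On the other hand, (b) gives $\|D\|_T^2\le CT\|\Delta_A\|+C\ell\sqrt T$. Combining the two proves the last claim. ∎

## B Consistency along a Fixed Cyclic Subspace

**Proposition B.1.** *Under a dithered policy, almost surely on $\{\mathcal P<\infty\}$,*
$$\liminf_T\frac1T\lambda_{\min}\Big(\sum_{t<T}\phi_t\phi_t'\Big)>0\quad\text{and}\quad\|\Delta\|=O(1).$$
*Let $V$ be a deterministic cyclic subspace. Almost surely on the further event that $\operatorname{dist}(\Pi X_t,V)$ grows at most polynomially,*
$$\|D\|_T=O(\log T)\quad\text{and}\quad\|\Delta\|=O(\log T/\sqrt T).$$

*Proof.* Constants in this proof may be random. For a unit vector $(\alpha,\beta)$, put $y_t=\alpha'X_t+\beta'U_t$. Let $\sum_i\chi_iz^i$ be the monic characteristic polynomial of $A$. Put $\tilde y_t=\sum_i\chi_iy_{t-d+i}$ for $t\ge d$, and $\tilde y_t=0$ before. Then $\|\tilde y\|_T\le C\|y\|_T$.

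By Cayley–Hamilton, $\tilde y_t-\alpha'\eta_t-\beta'U_t$ is a linear function of $(\eta_s,U_s)_{t-d\le s<t}$. The martingale strong law gives, uniformly in $(\alpha,\beta)$,
$$\frac1T\sum_{t<T}\tilde y_t\xi_t=\sigma\beta+o(1),\qquad\frac1T\sum_{t<T}(\tilde y_t-\beta'U_t)\eta_t=\alpha+o(1).$$
Cauchy–Schwarz bounds first $\|\beta\|$, and then $\|\alpha\|$, by $C\|y\|_T/\sqrt T+o(1)$. This proves the eigenvalue bound. It follows that
$$c\sqrt T\|\Delta\|\le\|D\|_T\le C\sqrt T.\tag{12}$$

On the further event, $Z=\lim_t\Psi^tX_t$ lies in $V$. So $V(Z)$ is one of the finitely many invariant subspaces of $V$. Fix one of them, $V_0$, with projection $Q$ onto $V_0^\perp$, and work on $\{V(Z)=V_0\}$.

Since $Q$ is deterministic, $Y_t=Q\Pi X_t$ is adapted. Propositions 3.1 and A.1(c) then give $Q\Xi=O(\sqrt T\log T)$.

By (5) and (12), the vectors $\Delta_AA^{T-k}Z$, $1\le k\le d$, are polynomially bounded. The vectors $A^{d-k}Z$ span $V_0$, so $\Delta_AA^{T-d}$ is polynomially bounded on $V_0$. Hence $\Delta_A(I-Q)$ is exponentially small.

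Proposition A.1(b) and (12) now give $\|D\|_T^2\le C\log T\,(\|D\|_T+1)$. Both claims follow. ∎

## C A Controller for a Known System

Fix a cyclic $V$. In this section and Section E, $L$ has full row rank and kernel $V$. Define the controllable quotient pair by $\bar AL=LA$ and $\bar B=LB$. For $K\in\mathcal K$, let
$$\Phi_0=L,\qquad\Phi_{j+1}=\bar A\Phi_j+\bar BK_j.\tag{13}$$
As in [WMD19], we build the controller from finite closed-loop responses.

**Lemma C.1.** *A sequence that confines to $V$ can be approximated in $\mathcal K$ by sequences for which both $K$ and $\Phi$ have finite support. If it is blind to $V$, the approximants can be taken blind to $V$.*

*Proof.* Split the quotient into the spectral parts of $\bar A$ with $|\lambda|>1$, with $0<|\lambda|\le1$, and with $\lambda=0$. Index the first two by $i=1,2$. For finitely supported $K$, the sequence $\Phi$ has finite support exactly when
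$$f_i(K):=\sum_j\bar A_i^{-j-1}\bar B_iK_j=-L_i\qquad(i=1,2).$$
For $i=1$ this is confinement. Confinement and blindness are finitely many continuous affine conditions on $\mathcal K$.

For $M\ne0$, the functional $\operatorname{tr}(M'f_2(K))$ has coefficients $M'\bar A_2^{-j-1}\bar B_2$. By controllability, they do not all vanish. They form an exponential polynomial in $j$ whose bases have modulus at least one, so they are not square summable.

Hence the graph $\{(K,f_2(K))\}$ over finitely supported $K$ has trivial orthogonal complement, and is dense. A dense linear subspace meets every nonempty closed affine subspace of finite codimension in a dense subset. Apply this to the conditions above, together with the condition that the second coordinate equal $-L_2$. ∎

Take such a $K$, and $h\ge2d$ with $K_j=0$ and $\Phi_j=0$ for $j\ge h$. Choose $F$ with $\bar A+\bar BF$ nilpotent. The controller is
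$$e_t=X_t-AX_{t-1}-BU_{t-1},\qquad\zeta_t=LX_t-\sum_{j<h}\Phi_je_{t-j},$$
$$U_t=\sum_{j<h}K_je_{t-j}+F\zeta_t+\sigma\xi_t,\tag{14}$$
with arbitrary values at negative times. By (13),
$$\zeta_{t+1}=(\bar A+\bar BF)\zeta_t+\sigma\bar B\xi_t.\tag{15}$$
Also $e_t=\eta_t$ for $t\ge1$. So $U_t$ and $LX_t$ are eventually finite moving averages of $\eta$ and $\xi$. Almost surely, $\mathcal P=\|K\|^2+O(\sigma^2)$ and $\operatorname{dist}(\Pi X_t,V)=O(\log t)$. A nearly optimal $(V,K)$ and a small $\sigma$ give the feedback used in Theorem 1(iii).

## D Blindness of Policies That Do Not Know the System

**Proposition D.1.** *In the setting of Theorem 2(i), for almost every $A$, almost surely on $\{\mathcal P<\infty\}$, every weak limit point of $\hat K$ is blind to $V(Z)$.*

The score for perturbing $A$ in direction $N$ is $S_t(N)=\sum_{r<t}\eta_{r+1}'NX_r$. Call a real matrix $N$ *good* at $(A,\lambda)$ if, almost surely on $\{\mathcal P<\infty\}$,
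$$\frac1T\sum_{t<T}\lambda^{-t}S_t(N)\,U_t\to0.\tag{16}$$
The good matrices form a real linear space, which is closed because it has finite dimension. We find good directions by applying Bayesian embedding [Ste77, Kum90] along lines.

**Lemma D.2.** *Let $A(s)=A(0)+sN$. For $s$ in an open interval $\mathcal I$, let $\lambda(s)$ be a smoothly varying semisimple explosive eigenvalue of $A(s)$. Suppose $N$ vanishes on the generalized eigenspaces of $A(s)$ other than those of $\lambda(s)$ and its conjugate. Then $N$ is good at $(A(s),\lambda(s))$ for almost every $s\in\mathcal I$.*

*Proof.* Draw $s\sim\mathcal N(0,1)$. Given $\omega,X_0,\dots,X_t$, its posterior is $\mathcal N(\hat s_t,1/\tau_t)$, where
$$\tau_t=1+\sum_{r<t}\|NX_r\|^2,\qquad\tau_t(\hat s_t-s)=S_t(N)-s.\tag{17}$$
In the filtration of the observations, $\hat s_t$ is a martingale, and $\hat s_{t+1}-\hat s_t$ has conditional variance at most $1/\tau_t$. Also $\sqrt{\tau_t}(s-\hat s_t)$ is standard normal, hence $O(\sqrt{\log t})$ almost surely.

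Work on $\{s\in\mathcal I,\ \mathcal P<\infty\}$. Put $\lambda=\lambda(s)$ and $f=N\Pi_\lambda Z$. By (5), up to $O(\sqrt t)$, the vector $NX_t$ equals $\lambda^tf$ if $\lambda$ is real and $2\operatorname{Re}(\lambda^tf)$ otherwise. If $f=0$, then $S_t(N)$ grows polynomially and (16) holds. Otherwise $\tau_t\asymp|\lambda|^{2t}$, and $\hat s_t\to s$ exponentially fast.

Define $a_t=\tau_t\lambda(\hat s_t)^{-t}U_t$ if $\hat s_t\in\mathcal I$, and $a_t=0$ otherwise. Let $\bar a_r=\sum_{t\le r}a_t$. Both are functions of the observations, because the policy does not depend on $s$. Summation by parts gives
$$\sum_{t<T}a_t(s-\hat s_t)=\sum_{r<T}\bar a_r(\hat s_{r+1}-\hat s_r)+\bar a_{T-1}(s-\hat s_T).$$
We have $\lambda(\hat s_t)^{-t}=\lambda^{-t}(1+O(e^{-ct}))$, and so $\|a_t\|=O(|\lambda|^t\|U_t\|)$. Young's inequality gives $\sum_{r<T}\|\bar a_r\|^2/\tau_r=O(T)$. The first term on the right is therefore $o(T)$, and the second is $O(\sqrt{T\log T})$.

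By (17), the left side equals $-\sum_{t<T}\lambda^{-t}S_t(N)U_t+O(1)$. This proves (16) under the joint law, and Fubini's theorem finishes the proof. ∎

*Proof of Proposition D.1.* Fix an explosive eigenvalue $\lambda$. Let $\mathcal N_\lambda(A)$ be the space of real $N$ that vanish on the generalized eigenspaces other than those of $\lambda,\bar\lambda$ and satisfy $\Pi_\lambda N\Pi_\lambda\in\mathbb C\,\Pi_\lambda$.

**Step 1: for almost every $A$, all of $\mathcal N_\lambda(A)$ is good.** The space $\mathcal N_\lambda(A_{\boldsymbol\lambda})$ does not depend on $\boldsymbol\lambda$. It is spanned by finitely many matrices $N_0$ of three kinds:

- maps from the block of $\lambda$ into the other blocks;
- the identity on that block, and also $J$ if $\lambda$ is not real;
- if $\lambda$ is not real, maps of that block with $N_0J=-JN_0$ and $N_0^2=I$.

To see that the third kind spans all maps anticommuting with $J$, write these as $x\mapsto M\bar x$ in complex coordinates. Real involutions span the real matrices, so it suffices to take $M$ to be a real involution or $i$ times one.

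In each case, for small $s$, Lemma D.2 applies to the line $A_{\boldsymbol\lambda}+sN_0$ and to its conjugates by any $G$. Moreover,
$$A_{\boldsymbol\lambda}+sN_0=g_sA_{\boldsymbol\lambda_s}g_s^{-1},$$
with $(g_s,\boldsymbol\lambda_s)$ smooth in $(s,\boldsymbol\lambda)$ and equal to $(I,\boldsymbol\lambda)$ at $s=0$. For the first kind this follows from block triangularity, and for the second it is immediate. For the third, $J_s=(\beta J+sN_0)/\sqrt{\beta^2-s^2}$ satisfies $J_s^2=-I$, and $g_s=(I-J_sJ)/2$ on the block works.

Restrict $\boldsymbol\lambda$ to a relatively compact open set. By Fubini, there are $s_k\to0$ such that, for each $k$ and almost every $(G,\boldsymbol\lambda)$, the direction $GN_0G^{-1}$ is good at $G(A_{\boldsymbol\lambda}+s_kN_0)G^{-1}$.

The smooth maps $(G,\boldsymbol\lambda)\mapsto(Gg_{s_k},\boldsymbol\lambda_{s_k})$ send null sets to null sets. Each point of the domain lies in their images for all large $k$. So at almost every $GA_{\boldsymbol\lambda}G^{-1}$, there are good directions $Gg^{-1}N_0gG^{-1}$ with $g\to I$. By closedness, $GN_0G^{-1}$ is good.

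**Step 2: blindness.** Fix such an $A$. By linearity, (16) holds for all $N\in\mathcal N_\lambda(A)$ outside one null event. It also holds for $N\Pi_\lambda$. For real $\lambda$, this matrix is $N$ itself. Otherwise $\tilde N=iN(\Pi_\lambda-\Pi_{\bar\lambda})$ lies in $\mathcal N_\lambda(A)$, and $2N\Pi_\lambda=N-i\tilde N$.

Let $v_\lambda=\Pi_\lambda Z\ne0$. By (5), up to an exponentially small error,
$$\lambda^{-t}S_t(N\Pi_\lambda)=\lambda^{-1}\sum_{j\ge0}\lambda^{-j}\eta_{t-j}'Nv_\lambda .$$
The lags $j\ge n$ contribute $o(1)$ to (16), by Cauchy–Schwarz. Hence $\hat K(1/\lambda)Nv_\lambda\to0$. As $N$ ranges over $\mathcal N_\lambda(A)$, the vectors $Nv_\lambda$ span $\ker\Pi_\lambda+\mathbb Cv_\lambda$. Evaluation at $1/\lambda$ is weakly continuous on $\mathcal K$, so every weak limit point is blind to $V(Z)$. ∎

## E A Controller for a Neighborhood

If (14) is built from an inexact model, $e_t$ contains the model error multiplied by an exponentially large state. We repair this by first subtracting the best-fitting sum of exponentials from the recent states.

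Two members of $\mathcal D$ have the same *type* if their explosive eigenvalues have the same list of multiplicities.

**Proposition E.1.** *Let the noise be standard Gaussian, let $\Theta^\circ\in\mathcal D$ and let $\epsilon>0$. There are a compact neighborhood $\mathcal C$ of $\Theta^\circ$ within its type, and a dithered time-invariant controller with memory*
$$\mathbf z_t=(\mathbf x_t,\mathbf u_t),\qquad\mathbf x_t=(X_t,\dots,X_{t-h}),\quad\mathbf u_t=(U_{t-1},\dots,U_{t-h}),$$
*such that every $\Theta\in\mathcal C$ satisfies the following.*

- *$P_u(\Theta)\ge P_u(\Theta^\circ)-\epsilon$.*
- *There are a cyclic subspace $V(\Theta)$ and a nonempty open set of initial memories, from each of which, with probability at least $1/2$,*
$$\mathcal P<P_u(\Theta^\circ)+\epsilon\quad\text{and}\quad\operatorname{dist}(\Pi X_t,V(\Theta))=O(t).$$

*Proof.* **Step 1: the neighborhood.** Surround the explosive eigenvalues of $A^\circ$ by small disjoint discs. A nearby system has the same type exactly when each disc contains one semisimple eigenvalue and all other eigenvalues have modulus at most one. These conditions are closed, and controllability is open. So small closed balls within the type are compact. On them, the explosive eigenvalues and their projections are continuous.

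The function $P_u$ is lower semicontinuous there. Along a convergent sequence of systems, take nearly optimal pairs $(V,K)$. Pass to a subsequence on which $\Lambda$ occupies fixed discs, the unit vectors $v_\lambda$ converge, and $K$ converges weakly. Confinement and blindness pass to the limit, because the series defining them have uniformly geometric weights. This proves the first claim.

**Step 2: signals that the nominal controller ignores.** Choose $(V,K)$ nearly optimal for $P_u(\Theta^\circ)$, with $K$ blind and finitely supported as in Lemma C.1. Build (14) from $\Theta^\circ$, with $\sigma$ so small that its power at $\Theta^\circ$ is below $P_u(\Theta^\circ)+\epsilon$. Write it as
$$U_t=\mathsf C\mathbf x_t+\mathsf D\mathbf u_t+\sigma\xi_t .$$
All objects indexed by $\lambda\in\Lambda$ below are chosen conjugate symmetric, so that sums over $\Lambda$ are real.

The matrix $\mathsf C$ maps the window $(w^jf)_{j=0}^h$ to $(C_1(w)+FC_2(w))f$, where
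$$C_1(w)=K(w)(I-wA^\circ),\qquad C_2(w)=L-\Phi(w)(I-wA^\circ).$$
Equation (13) says $(I-w\bar A)\Phi(w)=L+w\bar BK(w)$. Therefore
$$(I-w\bar A)C_2(w)=-w\bar BC_1(w).\tag{18}$$

For $\lambda\in\Lambda$, put $w_\lambda^\circ=1/\lambda$ and $E_\lambda=\ker(A^\circ-\lambda)$. Blindness gives $C_1(w^\circ_\lambda)=0$ and $\partial_wC_1(w^\circ_\lambda)v_\lambda=0$. By (18), the range of $C_2(w^\circ_\lambda)$ lies in $\ker(\bar A-\lambda)=LE_\lambda$. On $E_\lambda$ this map equals $L$. So $H_\lambda=\ker C_2(w^\circ_\lambda)$ satisfies
$$H_\lambda+E_\lambda=\mathbb C^d,\qquad H_\lambda\cap E_\lambda=\mathbb Cv_\lambda.\tag{19}$$

Differentiating (18) shows that $\partial_wC_2(w^\circ_\lambda)v_\lambda$ also lies in $LE_\lambda$. We can thus choose a matrix $N_\lambda$ with
$$\partial_wC_2(w^\circ_\lambda)v_\lambda+C_2(w^\circ_\lambda)N_\lambda v_\lambda=0.$$
For $f\in H_\lambda$, define
$$q_\lambda(w,f)=\Big(w^j\big(I+(w-w^\circ_\lambda)N_\lambda\big)f\Big)_{j=0}^h .$$
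By construction,
$$\mathsf Cq_\lambda(w^\circ_\lambda,f)=0\quad(f\in H_\lambda),\qquad\mathsf C\,\partial_wq_\lambda(w^\circ_\lambda,v_\lambda)=0.\tag{20}$$

**Step 3: the controller.** For small $r>0$, let
$$\mathcal M=\Big\{\sum_{\lambda\in\Lambda}q_\lambda(w_\lambda,f_\lambda):\ |w_\lambda-w^\circ_\lambda|\le r,\ f_\lambda\in H_\lambda\Big\}.$$
The sum is uniformly injective in $f$, so $\mathcal M$ is closed. Let $\rho(\mathbf x)$ be $\mathbf x$ minus a measurably chosen nearest point of $\mathcal M$. The controller is
$$U_t=\mathsf C\rho(\mathbf x_t)+\mathsf D\mathbf u_t+\sigma\xi_t.\tag{21}$$
If $\Lambda=\emptyset$, then $\rho$ is the identity and the error terms below vanish.

When all $f_\lambda\ne0$, let $\mathcal T(w,f)$ be the tangent space. It consists of the sums
$$\sum_\lambda\big(q_\lambda(w_\lambda,g_\lambda)+c_\lambda\,\partial_wq_\lambda(w_\lambda,f_\lambda)\big),\qquad g_\lambda\in H_\lambda .$$
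Since $h\ge2d$, the sequences $(w_\lambda^j)_j$ and $(jw_\lambda^{j-1})_j$ are linearly independent. So $\mathcal T$ has constant dimension and varies smoothly. It is unchanged when the $f_\lambda$ are rescaled.

Let $p\in\mathcal M$ have parameters with $|w_\lambda-w_\lambda^\circ|\le r/2$ and $\min_\lambda\|f_\lambda\|=\varrho>0$. We claim that, for $\|y\|\le\varrho/C$,
$$\big\|\rho(p+y)-\mathrm{Proj}_{\mathcal T(w,f)^\perp}\,y\big\|\le C\|y\|^2/\varrho.\tag{22}$$

The nearest point $\tilde p$ to $p+y$ satisfies $\|\tilde p-p\|\le2\|y\|$. For each $\lambda$, put $x=(I+(w-w^\circ)N)f$, define $\tilde x$ likewise, and write
$$\tilde w^j\tilde x-w^jx=\tilde w^j(\tilde x-x)+\frac{\tilde w^j-w^j}{\tilde w-w}\,(\tilde w-w)x .$$
The $2|\Lambda|$ scalar sequences in $j$ on the right are linearly independent, including in the confluent limit $\tilde w=w$. By compactness they are uniformly so. Therefore
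$$\|\tilde f_\lambda-f_\lambda\|+\|f_\lambda\|\,|\tilde w_\lambda-w_\lambda|\le C\|y\|.$$

By Taylor's theorem, $\tilde p-p$ is within $C\|y\|^2/\varrho$ of $\mathcal T(w,f)$. The parameters of $\tilde p$ are interior, so $\rho(p+y)=y-(\tilde p-p)$ is orthogonal to $\mathcal T(\tilde w,\tilde f)$. This residual has norm at most $\|y\|$, and the projections onto the two tangent spaces differ by at most $C\|y\|/\varrho$. This proves (22).

**Step 4: the linearized loop.** Let $\Theta$ be near $\Theta^\circ$ and of the same type. Denote by $\lambda(\Theta)$ its eigenvalue near $\lambda$, and put $w_\lambda=1/\lambda(\Theta)$. By (19), the space $(I+(w_\lambda-w^\circ_\lambda)N_\lambda)H_\lambda$ meets $\ker(A-\lambda(\Theta))$ in a line that varies continuously with $\Theta$.

Choose $f_\lambda\in H_\lambda$ mapping into this line, continuously and with $f_\lambda=v_\lambda$ at $\Theta^\circ$. These lines span a cyclic subspace $V(\Theta)$. Put $\mathcal T(\Theta)=\mathcal T(w,f)$.

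Replacing $\rho$ in (21) by the projection onto $\mathcal T(\Theta)^\perp$ gives a linear loop
$$\mathbf z_{t+1}=M(\Theta)\mathbf z_t+\nu_{t+1}.$$
Here $M$ is continuous in $\Theta$, and $\nu_{t+1}$ is linear in $(\eta_{t+1},\xi_t)$. The vector $\mathbf z_\lambda=(q_\lambda(w_\lambda,f_\lambda),0)$ is an eigenvector of $M(\Theta)$ with eigenvalue $\lambda(\Theta)$, and it produces zero input.

By (20), the loop at $\Theta^\circ$ is that of (14). By (15), its noiseless trajectories reach the span of the $\mathbf z_\lambda$ in finitely many steps. So the remaining eigenvalues of $M(\Theta^\circ)$ are zero.

Shrink $\mathcal C$ so that the remaining eigenvalues of $M(\Theta)$ have modulus below $1/2$. The input of the linear loop depends only on its stable component and the dither. Its stationary power is therefore continuous in $\Theta$. Shrink $\mathcal C$ again so that this power is below $P_u(\Theta^\circ)+\epsilon$.

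**Step 5: the actual loop.** Under (21), write $\mathbf z_t=\sum_\lambda c_\lambda(t)\mathbf z_\lambda+y_t$, with $y_t$ in the stable subspace of $M(\Theta)$. Use a norm in which $M(\Theta)$ contracts that subspace by $1/2$. Put $\varrho_t=\min_\lambda|c_\lambda(t)|$. By (22), whenever $\|y_t\|\le\varrho_t/C$,
$$\mathbf z_{t+1}=M(\Theta)\mathbf z_t+\nu_{t+1}+\mathrm{err}_t,\qquad\|\mathrm{err}_t\|\le C\|y_t\|^2/\varrho_t .$$

For large $\kappa$, with probability at least $1/2$ we have $\|\nu_{t+1}\|\le\kappa(t+1)$ for all $t$. On this event, as long as $\|\mathrm{err}_t\|\le1$,
$$\|y_{t+1}\|\le\tfrac12\|y_t\|+C(t+1),\qquad|c_\lambda(t+1)|\ge|\lambda(\Theta)|\,|c_\lambda(t)|-C(t+1).$$

Fix $1<\gamma<\min_\lambda|\lambda(\Theta)|$. Start in the open set where $\|y_0\|<1$ and $\varrho_0$ exceeds a sufficiently large constant. Induction gives, for all $t$,
$$\|y_t\|\le C'(t+1),\qquad\varrho_t\ge\gamma^t\varrho_0,\qquad\|\mathrm{err}_t\|\le1,$$
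with $C'$ independent of $\varrho_0$.

Hence $\mathrm{err}_t$ decays exponentially, and the input differs from that of the linear loop by an exponentially small amount. By the ergodic theorem, $\mathcal P$ equals the stationary power of Step 4. Finally, $\operatorname{dist}(\Pi X_t,V(\Theta))\le C\|y_t\|=O(t)$. ∎
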